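# THE EXCEPTIONAL SETS OF TWO ALTERNATING METHODS: EXACT CODIMENSIONS FOR SQUARE ORTHOGONAL KRONECKER FACTORS AND FOR TUCKER-2 APPROXIMATION WITH MANY SLICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence of alternating optimization is often asserted for almost all data. This paper determines the size of the exceptional set for two such methods. Call the data exceptional if, from some starting point, every update is unique and yet the iterates do not converge. For the polar method for Kronecker approximation with square orthogonal factors of orders $n_1,n_2$, the exceptional set is empty if one order is 1 or both are 2. Otherwise its Hausdorff codimension is exactly $1+\nu(\nu-1)/2$, where $\nu$ is the least of the orders that exceed 2. For the subspace iterates of the higher-order orthogonal iteration on $n_1\times n_2\times n_3$ tensors with ranks $(r_1,r_2,n_3)$, the codimension is exactly $d=\min_{i=1,2}r_i(n_i-r_i)$, provided that $d\ge3$ and $n_3\ge n_1n_2$. For an explicit $6\times6$ integer matrix and an open set of starting points, the polar method has full rank at every step and alternately approaches two nondegenerate global minimizers. We also prove the conjecture of Guan, Jiang, Dong, and Chu that the polar method, with square or rectangular factors, keeps full rank for almost all data and starting points.

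**Key words.** alternating optimization, exceptional set, polar decomposition, orthogonal Kronecker approximation, Tucker nearest problem

**AMS subject classifications.** 15A23, 15A69, 65K05, 14P10

## 1. Introduction.

A function $h$ of two variables can be maximized one variable at a time by the scheme

$$
x_{k+1}\in\operatorname*{arg\,max}_{x\in M}h(x,y_k),\qquad 
y_{k+1}\in\operatorname*{arg\,max}_{y\in N}h(x_{k+1},y),\qquad k=0,1,\ldots. \tag{1.1}
$$

We call a sequence satisfying (1.1) a *run*. A run is *regular* if all its maximizers are unique. When $h$ depends on a matrix or a tensor, the *exceptional set* $\mathcal D$ consists of the data for which some regular run does not converge. Such a failure cannot be repaired by a rule for choosing among maximizers.

Guan, Jiang, Dong, and Chu [5] developed a convergence framework for alternating schemes and applied it to the Tucker nearest problem and to Kronecker approximation with orthogonal factors. Their genericity argument discards an algebraic hypersurface of data. How much of that hypersurface really has to be discarded?

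Related work leaves this question open. For the higher-order orthogonal iteration (HOOI), Xu [11] and Li, Wang, and Yang [7] prove convergence results that assume a spectral gap at an accumulation point. For polar methods in orthogonal tensor approximation, Yang [12] and Hu and Ye [6] obtain convergence for all data by modifying the updates. On the negative side, Powell [8] and Bolte and Pauwels [3] construct special objective functions for which exact coordinate minimization does not converge. The example closest to ours is due to Won, Zhou, and Lange [10]. It is a polar iteration with three factors that oscillates through suitable choices among the polar factors of rank deficient matrices, so it is not regular.

We find the exact codimension of $\mathcal D$ in two settings. For the polar method [5, Algorithm 5] with square factors of orders $n_1\le n_2$, Theorem 3.5 gives

$$
\operatorname{codim}\mathcal D=
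\begin{cases}
1+n_1(n_1-1)/2,& n_1\ge3,\\
1+n_2(n_2-1)/2,& n_1=2<n_2,
\end{cases}
$$

and $\mathcal D=\varnothing$ in the remaining cases. For HOOI with two compressed modes and an uncompressed third mode of length $n_3\ge n_1n_2$, Theorem 4.3 gives

$$
\operatorname{codim}\mathcal D=\min\{r_1(n_1-r_1),\,r_2(n_2-r_2)\}
$$

whenever this minimum is at least 3. In both settings we enclose $\mathcal D$ in a semialgebraic set and construct a smooth manifold of the same dimension inside $\mathcal D$. To our knowledge, neither codimension was known.

Two further results concern [5, Theorem 4.6]. That theorem asserts convergence of the polar method when all steps have full rank and the Hessian is positive definite at a local minimizer. With the Hessian taken on the constraint manifold, Example 3.2 satisfies both hypotheses and does not converge, so a further assumption is needed. On the other hand, the conjecture following that theorem, that the full rank hypothesis holds generically, is true (Theorem 3.6).

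Section 2 develops the tools common to both methods. Sections 3 and 4 apply them to the Kronecker and Tucker problems.

## 2. Basic theory.

Let $M$ and $N$ be compact real analytic submanifolds of Euclidean spaces $E$ and $F$, and let $h$ be analytic. Gradients and Hessians are taken on $M\times N$. An *equilibrium* is a pair in which each entry maximizes $h$ when the other is fixed. An equilibrium $(x,y)$ is a *$y$-tie* if

a. $(x,y')$ is also an equilibrium for some $y'\ne y$, or

b. the full Hessian of $h$ at $(x,y)$ annihilates a vector $(0,\eta)$ with $\eta\ne0$.

An *$x$-tie* is defined symmetrically. A tie requires much more than a subproblem with two solutions: in case a, the same $x$ must be optimal for both of them.

The first assertion below is a familiar feature of two blocks [4]. The summation in the proof is the standard use of the Łojasiewicz inequality [1, 9], applied to the gradients instead of the steps.

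**THEOREM 2.1.** *For any run, every accumulation point of the sequence*

$$z_1=(x_1,y_0),\quad z_2=(x_1,y_1),\quad z_3=(x_2,y_1),\quad\ldots$$

*is an equilibrium. If the run does not converge, one of these points is an $x$-tie or a $y$-tie.*

*Proof.* The values $h(z_j)$ increase to a limit $h_*$. Put

$$e_j=h_*-h(z_j),\qquad g_j=\|\nabla h(z_j)\|,\qquad s_j=\|z_{j+1}-z_j\|.$$

At $z_j$, one entry is optimal and the other is within $e_j-e_{j+1}$ of being optimal. This proves the first assertion. The Hessian of $h$ is bounded, so comparison of the exact update with a geodesic gradient step gives

$$g_j^2\le C(e_j-e_{j+1}). \tag{2.1}$$

By the Łojasiewicz gradient inequality and compactness, there are $\theta\in(0,1)$ and $C'$ with $e_j^\theta\le C'g_j$ for all large $j$. For such $j$, if $e_j>0$, then

$$g_j\le CC'\,\frac{e_j-e_{j+1}}{e_j^\theta}\le\frac{CC'}{1-\theta}\big(e_j^{1-\theta}-e_{j+1}^{1-\theta}\big).$$

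If $e_j=0$, then $g_j=0$ by (2.1). Hence $\sum g_j<\infty$.

Suppose the run does not converge. Then $\sum s_j=\infty$, so $s_j>0$ and $(g_j+g_{j+1})/s_j\to0$ along a subsequence. Passing to a further subsequence, we may assume that the same block is always updated, that $z_j\to z$, and that $z_{j+1}\to z'$. If $z\ne z'$, case a occurs. If $z=z'$, the vectors $(z_{j+1}-z_j)/s_j$ accumulate at a unit tangent vector supported in one block. The Hessian at $z$ annihilates it, because $(\nabla h(z_{j+1})-\nabla h(z_j))/s_j\to0$. This is case b. □

From now on, $M$ and $N$ are also real algebraic and lie on spheres of positive radius centered at the origin, and

$$h(x,y)=\langle Lx,y\rangle,\qquad L\in\mathcal L:=\operatorname{Hom}(E,F).$$

We use the standard dimension theory of semialgebraic sets [2]. Let $\mathcal T_N$ be the set of triples $(Z,y,v)$ such that $y$ maximizes $\langle Z,\cdot\rangle$ on $N$, and $v$ is either another maximizer with $v\ne\pm y$ or a unit null vector of the Hessian of this function at $y$.

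**LEMMA 2.2.** *Suppose $\dim\mathcal T_N\le\dim F-\kappa$. Then the maps $L$ that have a $y$-tie, with $y'\ne-y$ in case a, form a semialgebraic set of codimension at least $\dim M+\kappa$.*

*Proof.* A tie provides $x\in M$ and $(Z,y,v)\in\mathcal T_N$ such that

$$Lx=Z,\qquad \langle L\xi,y\rangle=\langle L\xi,v\rangle=0\quad\text{for all }\xi\in T_xM. \tag{2.2}$$

Since the manifolds lie on spheres, $x\notin T_xM$ and the vectors $y,v$ are linearly independent. Thus (2.2) consists of $\dim F+2\dim M$ independent affine conditions on $L$. The parameters $(x,Z,y,v)$ range over a set of dimension at most $\dim M+\dim F-\kappa$. Subtracting gives the bound, since semialgebraic projections do not increase dimension. □

The same count can be used in the opposite direction.

**LEMMA 2.3.** *Suppose that for $L=L_0$ the following conditions hold.*

1. *The pairs $(x_*,y_+)$ and $(x_*,y_-)$ are equilibria with nonsingular Hessians, and $y_+\ne\pm y_-$.*
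2. *The point $x_*$ is the unique maximizer of each $h(\cdot,y_\pm)$, and these maxima are nondegenerate.*
3. *The triple $(L_0x_*,y_+,y_-)$ lies on a smooth manifold $\mathcal S\subset\mathcal T_N$ of dimension $\dim F-\kappa$, consisting of triples with two maximizers.*

*Then $L_0$ lies on a smooth manifold $\Sigma\subset\mathcal L$ of codimension $\dim M+\kappa$ along which the two equilibria continue smoothly as $(x(L),y_\pm(L))$, with a common first entry.*

*Proof.* The solutions of (2.2) form an affine bundle over $M\times\mathcal S$, of total dimension $\dim\mathcal L-\dim M-\kappa$. A point of this bundle near the given one supplies two critical points $(x,y)$ and $(x,v)$ of $h$. By condition 1 and the implicit function theorem, these points, and hence $Z=Lx$, are smooth functions of $L$. So the projection of the bundle to $\mathcal L$ has a smooth local left inverse and is locally an embedding. Let $\Sigma$ be its image. By condition 2, the critical point $x$ remains the maximizer in its block. □

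A tie does not by itself cause divergence. We also need a mechanism that makes the iteration prefer $y_+$ and $y_-$ in turn, and that survives perturbation.

**LEMMA 2.4.** *Let vectors $u_\pm,b_\pm$ and a quadratic form $q$ satisfy*

$$\|u_+\|=\|u_-\|,\qquad b_+^\top u_-=b_-^\top u_+=\mu\in(0,1),\qquad q(u_-)>0>q(u_+).$$

*There are open cones $K_+\ni u_-$ and $K_-\ni u_+$, not containing $0$, and constants $\varepsilon>0$ and $\rho<1$, with the following property. If $t\in K_\pm$, then $\pm q(t)>\varepsilon\|t\|^2$, and*

$$\|t'-(b_\pm^\top t)u_\pm\|\le\varepsilon\|t\|\quad\Longrightarrow\quad t'\in K_\mp,\quad\|t'\|\le\rho\|t\|.$$

*Proof.* Take circular cones around $u_\mp$ so narrow that on $K_\pm$ the quotient $\pm q(t)/\|t\|^2$ has a positive lower bound and $(b_\pm^\top t)\|u_\pm\|/\|t\|$ lies in $[\mu/2,(1+\mu)/2]$. The vector $(b_\pm^\top t)u_\pm$ then lies on the axis of $K_\mp$, and every sufficiently small $\varepsilon$ works. □

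## 3. Application to orthogonal Kronecker approximation.

The problem is to minimize $\|A-X\otimes Y\|_F^2$ over matrices $X,Y$ with orthonormal columns. Partition $A$ into blocks $A_{ij}$ of the size of $Y$, and put $LX=\sum x_{ij}A_{ij}$. The correspondence $A\mapsto L$ is a linear isomorphism, and

$$\|A-X\otimes Y\|_F^2=\text{const}-2\langle LX,Y\rangle.$$

The maximizers of $\langle Z,\cdot\rangle$ on a Stiefel manifold are the polar factors of $Z$. There is exactly one if and only if $Z$ has full column rank. Thus (1.1) is the polar method of [5], and regularity is its full rank hypothesis.

Deleting the first half step of a run exchanges the order of the updates, so $\mathcal D$ does not depend on that order. The factors are square until Section 3.4.

### 3.1. A divergent family.

Let $M=O(n)$ and $N=O(m)$, with $n\ge3$ and $m\ge2$. Define

$$
L_0X=\begin{bmatrix}2\operatorname{tr}X&x_{23}-x_{13}\\2(x_{13}+x_{23})&x_{11}-x_{22}\end{bmatrix}\oplus(\operatorname{tr}X)I_{m-2}. \tag{3.1}
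$$

**THEOREM 3.1.** *The map $L_0$ lies on a smooth manifold $\Sigma$ of codimension $1+n(n-1)/2$ with the following property. For every $L\in\Sigma$, there is a nonempty open set of starting points, in either factor, for which the run is regular, $X_k$ converges, and the even and odd terms of $Y_k$ have different limits. The two accumulation points are local maximizers of $h$ with negative definite Hessians. For $L=L_0$ they are global maximizers.*

*Proof.* The matrix $Z_0=L_0I=\operatorname{diag}(2n,0,n,\ldots,n)$ has exactly two polar factors, $Y_\pm=\operatorname{diag}(1,\pm1,1,\ldots,1)$. With $E_{ij}$ denoting the matrix units,

$$P_\pm:=L_0^*Y_\pm=mI\pm(E_{11}-E_{22})$$

is positive definite. Hence $(I,Y_\pm)$ are equilibria, and condition 2 of Lemma 2.3 holds.

Write $X=e^\Xi$ and $Y=e^\Omega Y_\pm$ with $\Xi,\Omega$ skew-symmetric. List the entries of $\Xi$ above the diagonal in a vector $t$, beginning with $t_1=\Xi_{13}$ and $t_2=\Xi_{23}$, and put $\omega=\Omega_{21}$. Let $p_i^\pm$ and $\zeta_i$ be the diagonal entries of $P_\pm$ and $Z_0$. Up to terms of third order,

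$$
h=mn-\frac12\sum_{i<j}(p_i^\pm+p_j^\pm)\Xi_{ij}^2-\frac12\sum_{i<j}(\zeta_i+\zeta_j)\Omega_{ij}^2+\omega\,b_\pm^\top t, \tag{3.2}
$$

where

$$b_+=(3,1,0,\ldots,0)^\top,\qquad b_-=(1,3,0,\ldots,0)^\top. \tag{3.3}$$

All weights in the two sums are positive. Those of $t_1^2$, $t_2^2$, and $\omega^2$ are $2m\pm1$, $2m\mp1$, and $2n$. Both Hessians are negative definite, because

$$\frac9{2m+1}+\frac1{2m-1}\le\frac{32}{15}<2n.$$

The matrices of rank $m-1$, together with their two polar factors, form a manifold of dimension $m^2-1$. Lemma 2.3 therefore applies with $\kappa=1$ and provides $\Sigma$.

For $L\in\Sigma$, use the coordinates $t$ given by $X=X(L)e^\Xi$. Define $\Phi_\pm(t)$ by taking the critical point $Y$ of $h(X,\cdot)$ near $Y_\pm(L)$ and then the polar factor of $L^*Y$. These maps are smooth in $(L,t)$ and fix $t=0$. By (3.2), their derivatives there for $L=L_0$ are $u_\pm b_\pm^\top$, where

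$$
u_+=\frac1{2n}\Big(\frac3{2m+1},\frac1{2m-1},0,\ldots,0\Big)^\top,\qquad
u_-=\frac1{2n}\Big(\frac1{2m-1},\frac3{2m+1},0,\ldots,0\Big)^\top. \tag{3.4}
$$

In particular, $b_\pm^\top u_\mp=6m/(n(4m^2-1))\in(0,1)$.

The sign of $\det(LX)$ decides which map the algorithm applies. Indeed, if $LX$ is close to $Z_0$ and $\pm\det(LX)>0$, then its polar factor is unique, is close to the set $\{Y_+,Y_-\}$, and has determinant $\pm1$. It is therefore the critical point used in $\Phi_\pm$. The next matrix $L^*Y$ is close to $P_\pm$ and is nonsingular.

For every $L\in\Sigma$, the function $\det(LX)$ and its differential vanish at $X(L)$. To see this, note that at a matrix of rank $m-1$, the gradient of the determinant and the difference of the two polar factors are both multiples of the outer product of the left and right null vectors. The differential in a tangent direction $\xi$ is thus a multiple of $\langle L\xi,Y_+(L)-Y_-(L)\rangle$, which is zero by (2.2).

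For $L=L_0$, the quadratic part of $\det(LX)$ is

$$q(t)=n^{m-2}\Big(n\sum_{j\ge3}(\Xi_{2j}^2-\Xi_{1j}^2)-2(t_2^2-t_1^2)\Big).$$

On the $(t_1,t_2)$-plane this equals $n^{m-2}(n-2)(t_2^2-t_1^2)$. Since $3/(2m+1)>1/(2m-1)$, we have $q(u_-)>0>q(u_+)$, and Lemma 2.4 applies. After shrinking $\Sigma$, we have for all small $t$

$$\|\Phi_\pm(t)-(b_\pm^\top t)u_\pm\|\le\varepsilon\|t\|,\qquad|\det(LX)-q(t)|\le\varepsilon\|t\|^2.$$

By induction, a run starting at a small $t\in K_+$ is regular, visits $K_+$ and $K_-$ alternately, and has $t\to0$. Its second factor approaches $Y_+(L)$ and $Y_-(L)$ alternately. This gives an open set of starting points $X$. The matrices $Y$ whose unique update lies in that set form an open set too. It is nonempty because it contains iterates of the runs just constructed.

It remains to show that $h\le mn$ for $L_0$. Let $m=2$. Every $Y\in O(2)$ has the form $e^\Omega Y_\pm$, and

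$$W:=L_0^*Y=(\cos\omega)P_\pm+(\sin\omega)\big((2\pm1)E_{13}+(2\mp1)E_{23}\big).$$

Therefore

$$\langle W,X\rangle\le\|P_\pm^{-1/2}W\|_F\,\|P_\pm^{1/2}X\|_F=\sqrt{2n\cos^2\omega+4\sin^2\omega}\,\sqrt{2n}\le2n.$$

So the $2\times2$ block in (3.1) has nuclear norm at most $2n$. For general $m$, the other block has nuclear norm at most $(m-2)n$, and the claim follows. □

**EXAMPLE 3.2.** For $n=3$ and $m=2$, the map (3.1) corresponds to

$$
A=\begin{bmatrix}
2&0&0&0&0&-1\\
0&1&0&0&2&0\\
0&0&2&0&0&1\\
0&0&0&-1&2&0\\
0&0&0&0&2&0\\
0&0&0&0&0&0
\end{bmatrix}.
$$

Let $Y_0$ be a rotation through a sufficiently small positive angle $\omega$. Then $X_1$ has coordinates $6\omega u_++O(\omega^2)\in K_-$. Every matrix submitted to the polar decomposition is nonsingular, and

$$X_k\to I_3,\qquad Y_{2k}\to\operatorname{diag}(1,1),\qquad Y_{2k+1}\to\operatorname{diag}(1,-1).$$

Both accumulation points are nondegenerate global minimizers of $\|A-X\otimes Y\|_F^2$, and the products $X_k\otimes Y_k$ do not converge either.

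This is the cyclic behavior described in [5, Theorem 2.2]. The argument for [5, Theorem 4.6] does not exclude it, because full rank at each iterate does not make the transition map continuous at the limit.

### 3.2. Factors of order two.

In Theorem 3.1 the convergent factor has order at least 3. The next two lemmas show that this restriction is necessary.

**LEMMA 3.3.** *Let $M=O(2)$. If $\det X_k$ is eventually constant along a regular run, then both factors converge.*

*Proof.* Discard finitely many terms. The component containing the $X_k$ is a circle $X(\theta)$ centered at the origin. Write $X_k=X(\theta_k)$. Then

$$h(X(\theta),Y_k)=\lambda_k\cos(\theta-\theta_{k+1}),\qquad\lambda_k=h(X_{k+1},Y_k).$$

The values of $h$ along a regular run are positive, so we may take $\delta_k=\theta_{k+1}-\theta_k\in(-\pi/2,\pi/2)$. The optimality of $Y_k$ and of $Y_{k+1}$ gives

$$\lambda_k\cos\delta_k\ge\lambda_{k+1}\cos(\delta_k+\delta_{k+1}),\qquad\lambda_{k+1}\cos\delta_{k+1}\ge\lambda_k.$$

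Together these imply $\sin\delta_k\sin\delta_{k+1}\ge0$. If some $\delta_k$ is zero, the run is constant from then on. Otherwise $\theta_k$ is strictly monotone.

Put $\gamma(\theta)=\max_Yh(X(\theta),Y)$. Between $\theta_k$ and $\theta_{k+1}$ we have $\gamma(\theta)\ge\lambda_k\cos\delta_k=\gamma(\theta_k)$, and $\gamma(\theta_{k+1})\ge\lambda_k>\gamma(\theta_k)$. Since $\gamma$ is periodic, no later arc can contain $\theta_k\pm2\pi$. So $\theta_k$ converges from one side.

The polar factor of $LX$ is a bounded semialgebraic function on the part of the circle where it is unique. Such a function of one variable has one-sided limits. Hence $Y_k$ converges. □

**LEMMA 3.4.** *If $M=N=O(2)$, every regular run converges.*

*Proof.* Identify each component of $O(2)$ with the unit circle, and list the updated factors $X_1,Y_1,X_2,\ldots$ as unit vectors $v_1,v_2,\ldots$. On the components containing the $j$th and $(j+1)$st factors, $h$ is given by a $2\times2$ matrix $B_j$ from a finite list, and

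$$v_{j+1}=B_jv_j/\lambda_j,\qquad\lambda_j=\|B_jv_j\|.$$

If this update stays in its previous component, then $B_j=B_{j-1}^\top$. If it changes component, uniqueness gives $\|B_jv_j\|>\|B_{j-1}^\top v_j\|$.

We may assume that the run is not eventually constant, so that $\lambda_j$ increases strictly to some $\lambda$. Along any subsequence on which $B_j$ is fixed, Theorem 2.1 shows that the accumulation points of $(v_j,v_{j+1})$ are singular vector pairs for the singular value $\lambda$. Thus $B_j$ has the singular value $\lambda$ for all large $j$. Its other singular value $\sigma_j$ is smaller, because $\lambda_j<\lambda$.

The vector $v_j$ approaches both the leading right singular line of $B_j$ and the leading left singular line of $B_{j-1}$. There are finitely many such lines, so the two coincide for large $j$. If $s_j$ is the sine of the angle between $v_j$ and this line, then

$$\|B_jv_j\|^2-\|B_{j-1}^\top v_j\|^2=(\sigma_j^2-\sigma_{j-1}^2)s_j^2.$$

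Hence $\sigma_j$ is eventually nondecreasing, and it increases at each change of component. It takes finitely many values, so there are finitely many changes. Now apply Lemma 3.3. □

### 3.3. The exceptional set.

We can now match the construction with an upper bound on dimension.

**THEOREM 3.5.** *Consider the polar method on $O(n_1)\times O(n_2)$. If $\min(n_1,n_2)=1$ or $n_1=n_2=2$, then $\mathcal D$ is empty. Otherwise, let $\nu=\min\{n_i:n_i\ge3\}$. Then $\mathcal D$ contains a smooth manifold, and is contained in a semialgebraic set, both of codimension*

$$1+\frac{\nu(\nu-1)}2.$$

*In particular, this is the Hausdorff codimension of $\mathcal D$.*

*Proof.* A factor of order 1 cannot change sign once $h>0$, so a regular run with such a factor becomes constant. Lemma 3.4 covers $n_1=n_2=2$. In the remaining cases, Theorem 3.1 with $n=\nu$ supplies the manifold.

We next show that $\dim\mathcal T_{O(m)}\le m^2-1$. For a triple $(Z,Y,V)$ in this set, write $Z=YP$ with $P$ positive semidefinite. If $V=YO$ is another maximizer, then

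$$\|(O-I)P^{1/2}\|_F^2=2\operatorname{tr}P-2\operatorname{tr}(OP)=0.$$

If $V=Y\Omega$ is a null vector of the Hessian, with $\Omega$ skew-symmetric, then $\|\Omega P^{1/2}\|_F^2=-\operatorname{tr}(P\Omega^2)=0$.

Let $U$ be the orthogonal complement of the kernel of $O-I$ or of $\Omega$, respectively, and put $r=\dim U\ge1$. The triple is determined by $Y$, by $U$, by an orthogonal or skew-symmetric operator on $U$, and by a symmetric operator on $U^\perp$. The number of parameters is at most

$$\frac{m(m-1)}2+r(m-r)+\frac{r(r-1)}2+\frac{(m-r)(m-r+1)}2=m^2-r.$$

So Lemma 2.2 applies to either factor with $\kappa=1$. The case $y'=-y$ does not arise, since the limit value of a regular run is positive.

If both orders are at least 3, Theorem 2.1 now gives the required semialgebraic set. If the orders are 2 and $\nu$, Lemma 3.3 shows that in a nonconvergent regular run the factor of order 2 changes component infinitely often. Passing to limits at these steps gives two distinct equilibria with the same factor of order $\nu$. By Lemma 2.2, this confines $L$ to a set of codimension at least $\dim O(\nu)+1$. □

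In particular, no smaller square format than that of Example 3.2 admits a nonconvergent regular run.

### 3.4. The full rank conjecture.

The definition of $\mathcal D$ concerns regular runs. We now show that almost all runs are regular, as conjectured in [5, Section 4.2]. Here the factors may be rectangular.

**THEOREM 3.6.** *For any two Stiefel manifolds and almost every $A$, the run of the polar method from almost every starting point is regular.*

*Proof.* Name the manifolds so that $d=\dim M\le\dim N$. We treat starting points in both. Let $g(x)$ and $f(y)$ be the polar factors of $Lx$ and $L^*y$, defined where these matrices have full column rank.

At a full rank matrix $Z$ with polar factor $y$, implicit differentiation shows that the polar map has derivative $H^{-1}\Pi_y$. Here $\Pi_y$ is the orthogonal projection onto the tangent space, and $H$ is the negative of the Hessian of $\langle Z,\cdot\rangle$ at $y$, which is positive definite. Give $L$ the standard Gaussian distribution.

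First fix $y$. Almost surely $L^*y$ has full rank. Conditional on $L^*y$, the restriction of $L^*$ to $T_yN\subset y^\perp$ is still standard Gaussian. Hence $Df(y)$ is almost surely surjective.

Next fix $x$. Almost surely $Z=Lx$ has full rank. Condition on $Z$, and put $y=g(x)$. Then $L^*y$ has a density on the hyperplane

$$\{W:\langle W,x\rangle=\langle Z,y\rangle\}.$$

This hyperplane contains a positive multiple of $x$, so $L^*y$ almost surely has full rank. Condition on it as well, and put $x'=f(y)$. The compression $G:x^\perp\to T_yN$ of $L$ is still standard Gaussian.

Let $\pi$ be the orthogonal projection onto $x^\perp$. Since $\Pi_yZ=0$, we have $\Pi_yL=G\pi$. Thus $D(f\circ g)(x)$ is nonsingular exactly when the pairing

$$(\xi,\xi')\longmapsto\langle H^{-1}G\xi,\,G\pi\xi'\rangle,\qquad\xi\in T_xM,\quad\xi'\in T_{x'}M, \tag{3.5}$$

is nondegenerate. Now $x\notin T_{x'}M$, because $L^*y$ is orthogonal to $T_{x'}M$ while $\langle L^*y,x\rangle>0$. So $T_xM$ and $\pi T_{x'}M$ are both $d$-dimensional, and they have a common complement in $x^\perp$. Since $d\le\dim N$, there is a $G$ whose kernel is that complement. It maps both subspaces isomorphically onto its range, and then (3.5) is nondegenerate because $H$ is positive definite. The determinant of (3.5) is therefore a nonzero polynomial in $G$, and it is almost surely nonzero.

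By Fubini's theorem, for almost every $L$, the map $f$ is defined and is a submersion on an open subset of full measure in $N$. The same holds for $f\circ g$ on $M$. Under such maps, preimages of null sets are null. The starting points that ever reach an undefined step thus form a countable union of null sets. □

## 4. Application to the Tucker nearest problem.

Let $T\in\mathbb R^{n_1\times n_2\times n_3}$ have slices $T_1,\ldots,T_{n_3}\in\mathbb R^{n_1\times n_2}$, and take the ranks $(r_1,r_2,n_3)$. This is the Tucker-2 problem, also known as generalized low rank approximation of matrices [13]. The third factor is square and has no effect on the other two.

Let $\operatorname{Gr}(r,n)$ be the manifold of orthogonal projectors of rank $r$ in the space $\operatorname{Sym}(n)$ of symmetric matrices. Its dimension is $r(n-r)$. In terms of the projectors $X,Y$ onto the factor subspaces, HOOI [5, Algorithm 3] is the scheme (1.1) for

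$$h(X,Y)=\sum_j\|XT_jY\|_F^2=\Big\langle\sum_jT_j^\top XT_j,\;Y\Big\rangle. \tag{4.1}$$

A run is regular if every truncation in the first two modes occurs at a strict gap between singular values. Convergence refers to the projectors, so the choice of bases plays no role.

We first allow arbitrary linear maps $L$ between the two spaces of symmetric matrices and return to tensors afterwards.

**LEMMA 4.1.** *For $N=\operatorname{Gr}(s,m)$, we have $\dim\mathcal T_N\le\dim\operatorname{Sym}(m)$.*

*Proof.* In a triple of $\mathcal T_N$, the $s$th and $(s+1)$st largest eigenvalues of $Z$ coincide. Suppose this eigenvalue occurs $a\ge1$ times among the first $s$ and $b\ge1$ times among the rest. Such matrices $Z$ have codimension $(a+b)(a+b+1)/2-1$. The maximizers form a manifold of dimension $ab$, and the Hessian at each has a null space of dimension $ab$. So $(y,v)$ contributes at most $2ab$ parameters. Finally,

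$$\frac{(a+b)(a+b+1)}2-1-2ab=\frac{(a-b)^2+a+b}2-1\ge0.\qquad\square$$

This bound is larger by one than its counterpart for orthogonal groups. To attain it we use ties at saddle points, and we find the run by the standard sequence space construction of stable manifolds.

**LEMMA 4.2.** *Let $M=\operatorname{Gr}(r,n)$ and $N=\operatorname{Gr}(s,m)$ both have dimension at least 3. There is a smooth manifold $\Sigma\subset\mathcal L$ of codimension $\dim M$ such that every $L\in\Sigma$ has a regular run in which $X_k$ converges and the even and odd terms of $Y_k$ have different limits.*

*Proof.* The linear automorphism $X\mapsto(\operatorname{tr}X/r)I-X$ carries $\operatorname{Gr}(r,n)$ onto $\operatorname{Gr}(n-r,n)$. We may therefore assume $n-r\ge2$, and likewise $m-s\ge2$. Since $\operatorname{tr}X=r$ on $M$, every affine function on $M$ is the restriction of a linear one.

Near $X_*=I_r\oplus0$, the entries of the lower left $(n-r)\times r$ block of $X$ are coordinates. Put $t_1=x_{r+1,1}$ and $t_2=x_{r+2,1}$. Call a third coordinate $w$, and collect all coordinates other than $w$ in the vector $t$. With $b_\pm$ as in (3.3), define

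$$a_\pm(X)=-2\sum_{j>r}x_{jj}\mp\tfrac12(x_{r+1,r+1}-x_{r+2,r+2}),$$

$$
L_0X=\begin{bmatrix}a_+(X)&w&\frac12b_+^\top t\\ w&a_-(X)&\frac12b_-^\top t\\ \frac12b_+^\top t&\frac12b_-^\top t&-3\end{bmatrix}\oplus I_{s-1}\oplus(-I_{m-s-2}).
$$

Let $Y_+=E_{11}\oplus I_{s-1}\oplus0$ and $Y_-=E_{22}\oplus I_{s-1}\oplus0$. Both maximize $\langle L_0X_*,\cdot\rangle$, and $X_*$ is the unique maximizer of $h(\cdot,Y_\pm)=a_\pm+s-1$.

Use the corresponding off-diagonal entries as coordinates near $Y_\pm$. Write $\varphi=y_{12}$, let $\omega$ be $y_{13}$ near $Y_+$ and $y_{23}$ near $Y_-$, and let $\eta$ collect the other coordinates. For $j>r$, the entry $x_{jj}$ agrees to second order with the sum of the squared coordinates in row $j$. Hence, up to terms of third order,

$$h=s-1-\tfrac12t^\top H_\pm t-3\omega^2+\omega\,b_\pm^\top t-\eta^\top D_\pm\eta-c_\pm w^2+2w\varphi. \tag{4.2}$$

Here $c_\pm>0$, the matrices $H_\pm,D_\pm$ are positive diagonal, and $H_\pm$ begins with the entries $4\pm1,\ 4\mp1$. As in (3.2), the part in $(t,\omega,\eta)$ is negative definite. The part in $(w,\varphi)$ is indefinite and nonsingular.

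The matrices near $L_0X_*$ whose $s$th and $(s+1)$st eigenvalues coincide form a manifold of codimension 2, and each has a circle of maximizers. Choosing two maximizers restores two dimensions. So Lemma 2.3 applies with $\kappa=0$ and provides $\Sigma$. For $L\in\Sigma$, translate the coordinates $(t,w)$ so that they vanish at $X(L)$.

*A test for maximality.* For $X$ near $X(L)$, the spectrum of $LX$ splits into three separated groups: the largest $s-1$ eigenvalues, a middle pair, and the rest. Let $\Pi_1(X)$ and $\Pi_2(X)$ be the spectral projectors for the first two groups. Write

$$Y_\pm(L)=\Pi_1(X(L))+v_\pm v_\pm^\top,\qquad v_\pm(X)=\frac{\Pi_2(X)v_\pm}{\|\Pi_2(X)v_\pm\|},$$

and define the smooth function

$$Q_L(X)=v_+(X)^\top(LX)v_+(X)-v_-(X)^\top(LX)v_-(X).$$

At $X(L)$, the vectors $v_\pm$ are unit eigenvectors with the same eigenvalue. Hence $Q_L$ vanishes there, and its differential is $\xi\mapsto\langle L\xi,Y_+(L)-Y_-(L)\rangle$, which is zero by (2.2).

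A critical point $Y$ of $h(X,\cdot)$ commutes with $LX$. If it is near $Y_\pm$, it therefore equals $\Pi_1(X)+vv^\top$, where $v$ is a unit eigenvector for one eigenvalue $\lambda$ of the middle pair. If $\lambda'$ is the other, then

$$Q_L(X)=(\lambda-\lambda')\big(\langle v,v_+(X)\rangle^2-\langle v,v_-(X)\rangle^2\big).$$

The last factor is close to $\pm1$. Thus

$$\pm Q_L(X)>0\quad\Longrightarrow\quad Y\text{ is the unique maximizer of }h(X,\cdot). \tag{4.3}$$

For $L=L_0$, the first order change in $v_\pm(X)$ is $(b_\pm^\top t/6)e_3$. The two terms of $Q_{L_0}$ are therefore $a_\pm+(b_\pm^\top t)^2/12$ up to third order. Let $q(t)$ be the quadratic part of $Q_{L_0}$ on $w=0$. On the $(t_1,t_2)$-plane,

$$q(t)=t_2^2-t_1^2+\tfrac8{12}(t_1^2-t_2^2)=\tfrac13(t_2^2-t_1^2).$$

Put $u_\pm=H_\pm^{-1}b_\pm/6$, so that $u_+=(\frac1{10},\frac1{18},0,\ldots,0)^\top$ and $u_-=(\frac1{18},\frac1{10},0,\ldots,0)^\top$. Lemma 2.4 applies with $\mu=4/15$. Note also that $\|u_\pm\|\|b_\pm\|<2/5$.

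*Construction of the run.* For $X=(t,w)$, $X'=(t',w')$, and $Y$ near $Y_\pm$, consider the equations

$$\nabla_Yh(X,Y)=0,\qquad\nabla_Xh(X',Y)=0. \tag{4.4}$$

By (4.2), their linearization for $L_0$ is

$$w=0,\qquad\eta=0,\qquad\omega=b_\pm^\top t/6,\qquad\varphi=c_\pm w',\qquad t'=(b_\pm^\top t)u_\pm.$$

By the implicit function theorem, (4.4) determines $Y$, $w$, and $t'$ as smooth functions of $(L,t,w')$. Write

$$w=\alpha_\pm(t,w'),\qquad t'=\beta_\pm(t,w').$$

For $L\in\Sigma$ and $(t,w')=0$, we get $w=0$, $t'=0$, and $Y=Y_\pm(L)$.

Use the norm $\max(\|t\|,|w'|)$, and let $0<\delta<1/10$. After shrinking $\Sigma$, the maps $\alpha_\pm$ and $\beta_\pm-(b_\pm^\top t)u_\pm$ are $\delta$-Lipschitz on a small ball about the origin. In particular, $\alpha_\pm$ and $\beta_\pm$ are $\frac12$-Lipschitz there.

Fix a small $t^{(0)}\in K_+$, and let the signs $\sigma_k$ alternate, beginning with $\sigma_0=+$. The right sides of

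$$w^{(k)}=\alpha_{\sigma_k}(t^{(k)},w^{(k+1)}),\qquad t^{(k+1)}=\beta_{\sigma_k}(t^{(k)},w^{(k+1)}),\qquad k\ge0, \tag{4.5}$$

define a contraction, in the supremum norm, of the set of sequences $(w^{(0)},t^{(1)},w^{(1)},\ldots)$ bounded by $\|t^{(0)}\|$. So (4.5) has a solution. The numbers $S_k=\sup_{j\ge k}\max(\|t^{(j)}\|,|w^{(j)}|)$ satisfy $S_k\le\max(\|t^{(k)}\|,S_k/2)$, so $S_k=\|t^{(k)}\|$. Consequently,

$$|w^{(k)}|\le\delta\|t^{(k)}\|,\qquad\|t^{(k+1)}-(b_{\sigma_k}^\top t^{(k)})u_{\sigma_k}\|\le\delta\|t^{(k)}\|.$$

For $\delta\le\varepsilon$, Lemma 2.4 gives $t^{(k)}\in K_{\sigma_k}$ and $t^{(k)}\to0$.

Let $X_k,Y_k$ be the corresponding points. Recall that $Q_L$ has zero value and zero differential at $X(L)$, and that its Hessian is continuous in $L$. If $\delta$, then $\Sigma$, and then $t^{(0)}$ are small enough, it follows that

$$|Q_L(X_k)-q(t^{(k)})|\le\varepsilon\|t^{(k)}\|^2\quad\text{for all }k.$$

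Hence $\sigma_kQ_L(X_k)>0$, and $Y_k$ is the unique maximizer of $h(X_k,\cdot)$ by (4.3). The unique nondegenerate maximizer of $h(\cdot,Y_\pm)$ persists under perturbation, so the second equation in (4.4) makes $X_{k+1}$ the unique maximizer of $h(\cdot,Y_k)$. We have obtained a regular run with $X_k\to X(L)$, $Y_{2k}\to Y_+(L)$, and $Y_{2k+1}\to Y_-(L)$. □

It remains to pass from linear maps to tensors.

**THEOREM 4.3.** *Suppose that $n_3\ge n_1n_2$ and*

$$d:=\min\{r_1(n_1-r_1),\,r_2(n_2-r_2)\}\ge3.$$

*The exceptional set $\mathcal D\subset\mathbb R^{n_1\times n_2\times n_3}$ of HOOI with ranks $(r_1,r_2,n_3)$ contains a smooth manifold, and is contained in a semialgebraic set, both of codimension $d$. In particular, its Hausdorff codimension is $d$.*

*Proof.* Put $p=n_1n_2$ and $G=\sum_j\operatorname{vec}(T_j)\operatorname{vec}(T_j)^\top\in\operatorname{Sym}(p)$. Then (4.1) equals $\langle G,Y\otimes X\rangle$. The resulting linear map $G\mapsto L$ is onto, because $\operatorname{Sym}(n_2)\otimes\operatorname{Sym}(n_1)$ is a subspace of $\operatorname{Sym}(p)$.

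By Theorem 2.1 and Lemmas 2.2 and 4.1, the exceptional maps $L$ lie in a semialgebraic set of codimension at least $d$. The same is then true of the exceptional matrices $G$. A nonempty fiber of $T\mapsto G$ is a copy of the Stiefel manifold of $(\operatorname{rank}G)$-frames in $\mathbb R^{n_3}$. Since $n_3\ge p$, its dimension is at most $n_3p-p(p+1)/2$. Taking preimages therefore does not decrease codimension, and $\mathcal D$ lies in a semialgebraic set of codimension at least $d$.

For the converse, apply Lemma 4.2 with $M$ the Grassmannian of dimension $d$. As before, the order of the updates is immaterial. Adding a multiple of the identity to $G$ adds a constant to $h$ and changes no run. After translating $\Sigma$ accordingly, we may assume that $L_0$ comes from a positive definite $G_0$. Because $n_3\ge p$, this matrix comes from a tensor whose $p\times n_3$ unfolding has full row rank. At that tensor, $T\mapsto G\mapsto L$ is a submersion. The preimage of $\Sigma$ is thus locally a smooth manifold of codimension $d$ contained in $\mathcal D$. □

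## 5. Conclusion.

For the two methods studied here, nonconvergence requires a change in one block that leaves the other block stationary, either exactly or to first order. This costs about as many conditions on the data as the other block has degrees of freedom. Our constructions show that these conditions also suffice on an open part of the set they define. In the nontrivial cases of Theorems 3.5 and 4.3, the words "almost all" therefore cannot be removed, and the codimension of the exceptional set is now known exactly.

Padding (3.1) with zero rows gives nonconvergent regular runs for rectangular Kronecker factors as well. We have not determined the exact codimension for those formats, or for HOOI with three or more compressed modes.

## REFERENCES

[1] P.-A. ABSIL, R. MAHONY, AND B. ANDREWS, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

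[2] J. BOCHNAK, M. COSTE, AND M.-F. ROY, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] J. BOLTE AND E. PAUWELS, *Curiosities and counterexamples in smooth convex optimization*, Math. Program., 195 (2022), pp. 553–603.

[4] L. GRIPPO AND M. SCIANDRONE, *On the convergence of the block nonlinear Gauss–Seidel method under convex constraints*, Oper. Res. Lett., 26 (2000), pp. 127–136.

[5] Y. GUAN, N. JIANG, B. DONG, AND M. T. CHU, *Convergence analysis of alternating direction methods: A general framework and its applications to tensor approximations*, preprint.

[6] S. HU AND K. YE, *Linear convergence of an alternating polar decomposition method for low rank orthogonal tensor approximations*, Math. Program., 199 (2023), pp. 1305–1364.

[7] R.-C. LI, L. WANG, AND M. YANG, *Convergence analysis of two alternating iterative schemes for Tucker decomposition*, arXiv:2605.17793, 2026.

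[8] M. J. D. POWELL, *On search directions for minimization algorithms*, Math. Programming, 4 (1973), pp. 193–201.

[9] A. USCHMAJEW, *A new convergence proof for the higher-order power method and generalizations*, Pac. J. Optim., 11 (2015), pp. 309–321.

[10] J.-H. WON, H. ZHOU, AND K. LANGE, *Orthogonal trace-sum maximization: Applications, local algorithms, and global optimality*, arXiv:1811.03521.

[11] Y. XU, *On the convergence of higher-order orthogonal iteration*, Linear Multilinear Algebra, 66 (2018), pp. 2247–2265.

[12] Y. YANG, *The epsilon-alternating least squares for orthogonal low-rank tensor approximation and its global convergence*, arXiv:1911.10921.

[13] J. YE, *Generalized low rank approximations of matrices*, Mach. Learn., 61 (2005), pp. 167–191.
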